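# The Decoding Threshold of Random Linear Network Coding in Arbitrary Relay Networks with Independent Packet Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that a destination decodes $K$ source packets sent by Random Linear Network Coding (RLNC) through a lossy network of recoding relays. The topology, the number of relays and the field size $q$ are arbitrary. The schedule is fixed, and losses are independent from packet to packet. We prove that the decoding probability falls from near one to near zero within $O(\sqrt{\mu}+1)$ packets of the mean delivered rank $\mu$, with constants that depend on neither the network nor the field. For uniform recoding coefficients, we then locate $\mu$ through the probability $u$ of failing to deliver a single packet. In the binary case, every such network satisfies
$$\log_2(1/u)\le\mu\le1.7\log_2(1/u),$$
and $1.7$ cannot be replaced by a number below $2\ln2\approx1.386$. The known sufficient condition for decoding based on flooding is therefore also necessary, up to a constant factor in $K$. Finally, we show that over every field, additional receptions at the relays can reduce the decoding probability from nearly one to nearly zero.

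## I. Introduction

Under Random Linear Network Coding (RLNC) [1], every relay transmits random linear combinations of the packets it has received. The scheme needs no knowledge of the topology, and on a fixed lossy network it achieves the min-cut capacity as the message size grows [2]. A designer, however, has a finite message, a small field and possibly many relays, and needs to know how many packets will be decoded and with what probability.

Tsimbalo and Sandell [3] addressed this question for two-hop networks. They obtained the exact decoding probability for one relay. For several relays they proposed an upper bound, in which the relays are treated as if they shared all received packets. They observed that the correlation between relays makes an exact calculation impractical, and named multiple sources and sparse coding among the directions for further work.

Several bounds are available for general topologies. Those of [1], [4], [5] weaken as the number of coding links or nodes grows. Haeupler, Kim and Médard [6] showed that RLNC attains the min-cut of any schedule when the field size grows polynomially with the network. Over a fixed field this is no longer true, and the number of packets delivered can be an arbitrarily small fraction of the min-cut.

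The closest earlier result is the projection analysis of Haeupler [7], which applies to every network and field. Let $u$ be the probability that one packet, flooded through the network with an additional loss probability $1/q$ per transmission, misses the destination. Then the decoding of $K$ packets fails with probability at most $q^Ku$. In [7], this union bound was shown to have the right order in particular models. To our knowledge, no converse for general networks was known. The difficulty is that $u$ is an exponential moment of the delivered rank, so it could be dominated by rare events and say little about the typical rank. Bounded-difference inequalities do not exclude this, since they give fluctuations of order $\sqrt n$ for $n$ transmissions, and $n$ can be arbitrarily larger than the rank.

In this work, we consider arbitrary networks with a fixed schedule and losses that are independent between packets. The contributions are as follows:

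- We prove that the variance of the delivered rank is at most an absolute constant times its mean $\mu$. The decoding probability has a threshold at $K=\mu$, with explicit exponential bounds on both sides (Theorem 3.1). The recoding coefficients need only be independent, so sparse recoding is included.
- For uniform recoding, we prove a converse to the projection analysis (Theorem 3.2). For $q=2$, the single number $u$ determines the threshold within a factor of $1.7$. For general $q$ the factor is $O(\ln q)$, and this order is optimal.
- We apply the results to the network of [3], with any number of relays, and extend the threshold to multiple sources.
- We show that sharing packets between relays, the device behind the bound of [3], does not give an upper bound in deeper networks. For uniform binary recoding it does so up to a factor of $1.7$ in the threshold.

The proof rests on one observation. A transmission can change the expected rank only by revealing information about a random vector in the final kernel, and the total amount of such information is at most $\mu\ln q$. Random kernel vectors have been used before to compute the rank of sparse matrices [8]. We combine the chain rule with Pinsker's inequality as in [9], and pass from entropy to tail bounds by the Herbst argument [10]. The removal of the factor $\ln q$ adapts the chaining argument of Alon *et al.* [11].

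Section II gives the system model and background. Section III proves the main results and treats special cases. Section IV evaluates the constants and examines the effect of additional receptions. Section V concludes the paper.

## II. System Model and Problem Formulation

The network consists of a source $\mathrm S$, a destination $\mathrm D$ and any number of relays. Packets $1,\dots,n$ are transmitted in this order. Packet $i$ is sent by a fixed node $s(i)$ and is received by a random set of nodes $\Gamma_i$.

The sets $\Gamma_1,\dots,\Gamma_n$ are independent, and each has an arbitrary distribution. In particular, the receptions of one packet at different nodes may be correlated. The topology may contain cycles and vary in time. Link delays can be represented by splitting a relay into one copy per transmission.

The source has a message of $K\ge1$ packets. It makes $N$ of the $n$ transmissions, each an independent, uniformly random linear combination of the message packets over $\mathbb F_q$. A relay transmits linear combinations of the packets it has received.

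We describe packet $j$ by its vector of coefficients $g_j\in\mathbb F_q^N$ with respect to the $N$ packets transmitted by $\mathrm S$. For those $N$ packets, the $g_j$ are the distinct unit vectors. For a relay packet,
$$g_j=\sum_{i<j:\ s(j)\in\Gamma_i}c_{ji}\,g_i. \tag{1}$$
The recoding coefficients $c_{ji}\in\mathbb F_q$ are independent of each other, of the sets $\Gamma_i$ and of the encoding at $\mathrm S$. Their distributions are arbitrary unless stated otherwise. If they are all uniform, as in classical RLNC, we speak of *uniform recoding*.

The subspace delivered to $\mathrm D$, the *delivered rank* and its mean are
$$W=\operatorname{span}\{g_i:\mathrm D\in\Gamma_i\},\qquad R=\dim W,\qquad \mu=\mathbb E[R].$$
None of these depends on $K$. Our goal is to characterise the *decoding probability* $P_K$, the probability that $\mathrm D$ recovers the whole message.

### A. Theoretical Background

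A uniformly random $r\times K$ matrix over $\mathbb F_q$ has rank $K$ with probability
$$\mathbb P(r,K)=\prod_{i=0}^{K-1}(1-q^{i-r}),$$
which is zero for $r<K$. A union bound over the possible kernel vectors gives $1-\mathbb P(r,K)\le q^{K-r}$. Given $W$, a basis of $W$ multiplied by the encoding matrix of $\mathrm S$ is a uniform $R\times K$ matrix. Hence $P_K=\mathbb E[\mathbb P(R,K)]$, and
$$P_K\le\Pr[R\ge K],\qquad 1-P_K\le\mathbb E\big[\min(1,q^{K-R})\big]. \tag{2}$$

We write $u=1-P_1$ for the probability of failing to deliver a one-packet message. Then
$$u=\mathbb E[q^{-R}],\qquad 1-P_K\le q^Ku. \tag{3}$$

Under uniform recoding, $u$ can be described without any linear algebra [7]. Consider the following *flooding process*. Initially only $\mathrm S$ is informed. A packet $i$ sent by an informed node is *effective* with probability $1-1/q$, independently of everything else, and in that case it informs all nodes in $\Gamma_i$. Then $u$ is the probability that $\mathrm D$ is never informed.

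To see this, draw $x$ uniformly from $\mathbb F_q^N$ and call packet $i$ effective if $g_i\cdot x\ne0$. Given the earlier values and receptions, $g_i\cdot x$ is uniform if the sender is informed, and zero otherwise. Node $\mathrm D$ stays uninformed exactly when $x\in W^\perp$, which has probability $\mathbb E[q^{-R}]$.

Entropy $H$, mutual information $I$ and relative entropy $D(\cdot\|\cdot)$ are measured in nats. We use two standard inequalities [10]. Pinsker's inequality states that the relative entropy between Bernoulli distributions with means $p$ and $p'$ is at least $2(p-p')^2$. The variational inequality states that, for distributions $Q,Q'$ and a real function $F$ on a finite set,
$$\mathbb E_Q[F]\le D(Q\|Q')+\ln\mathbb E_{Q'}[e^F]. \tag{4}$$

Our bounds involve the constant
$$\gamma=\min\left\{\frac{q^2\ln q}{2(q-1)^2},\ 62\right\}. \tag{5}$$
It equals $2\ln2$ for $q=2$. With $w=1-1/q$ we have $\ln q\ge w+w^2/2\ge3w^2/2$, so that $\gamma\ge3/4>\ln2$ for every $q$. Table I summarises the notation.

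**Table I. Notation.**

| Notation | Description |
|---|---|
| $K$ | Number of packets in the message |
| $n$, $N$ | Numbers of transmissions by all nodes and by $\mathrm S$ |
| $\Gamma_i$, $g_i$ | Receivers and coefficient vector of packet $i$ |
| $W$, $R$, $\mu$ | Delivered subspace, its dimension, and the mean dimension |
| $P_K$ | Decoding probability |
| $u$ | Probability of failing to deliver one packet |
| $\gamma$ | Constant defined in (5) |

## III. Theoretical Analysis of Decoding Probability

We group the random variables according to the packet they act on. Let
$$Z_i=\big(\Gamma_i,\ (c_{ji})_{j>i}\big)$$
record who receives packet $i$ and with which coefficients it is used later. The variables $Z_1,\dots,Z_n$ are independent, and $Z=(Z_1,\dots,Z_n)$ determines $W$. By (1), the vector $g_i$ is a function of $Z_{<i}=(Z_1,\dots,Z_{i-1})$.

Let $J_i$ be the indicator of the event $g_i\in W$. A change in $Z_i$ may alter every later packet. Its effect on the rank is nevertheless captured by $J_i$ alone.

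**Lemma 3.1.** *As a function of $Z$, the difference $R-J_i$ does not depend on $Z_i$.*

*Proof:* The vectors $g_1,\dots,g_i$ do not depend on $Z_i$. Consider all vectors modulo the span $\langle g_i\rangle$. The variable $Z_i$ enters (1) directly only through a multiple of $g_i$. By induction on $j$, the class of every $g_j$ therefore does not depend on $Z_i$. In the definition of $W$, the set $\Gamma_i$ has the further role of deciding whether $g_i$ is a generator, which is immaterial modulo $\langle g_i\rangle$. Hence $W+\langle g_i\rangle$ does not depend on $Z_i$. Its dimension is $R+1-J_i$. ∎

The next lemma bounds the total influence of the variables $Z_i$ on their own indicators $J_i$. It does not require independence, which will allow us to apply it to tilted distributions.

**Lemma 3.2.** *Let $Q$ be any distribution of $Z$, and let*
$$y_i^-=\mathbb E_Q[J_i\mid Z_{<i}],\qquad y_i^+=\mathbb E_Q[J_i\mid Z_{\le i}].$$
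*Then*
$$\sum_{i=1}^n\mathbb E_Q\big[(y_i^+-y_i^-)^2\big]\le\gamma\,\mathbb E_Q[R]. \tag{6}$$

*Proof:* The bound with the constant $62$ is proved in Appendix A. Here we prove it with the first constant in (5).

Given $Z$, draw $x$ uniformly from $W^\perp$, which has dimension $N-R$. Then
$$I(x;Z)=H(x)-H(x\mid Z)\le N\ln q-(N-\mathbb E_Q[R])\ln q=\mathbb E_Q[R]\ln q. \tag{7}$$

Let $B_i$ be the indicator of $g_i\cdot x\ne0$. Given $Z$, the value $g_i\cdot x$ is zero if $g_i\in W$ and uniform otherwise. Therefore
$$Q[B_i=1\mid Z_{<i}]=(1-1/q)(1-y_i^-),\qquad Q[B_i=1\mid Z_{\le i}]=(1-1/q)(1-y_i^+).$$
Since $B_i$ is a function of $x$ and $Z_{<i}$, data processing and Pinsker's inequality give
$$I(x;Z_i\mid Z_{<i})\ge I(B_i;Z_i\mid Z_{<i})\ge2(1-1/q)^2\,\mathbb E_Q\big[(y_i^+-y_i^-)^2\big].$$
By the chain rule, the left-hand sides sum to $I(x;Z)$. The claim follows from (7). ∎

The two lemmas together control all exponential moments of the rank.

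**Lemma 3.3.** *The function $\psi(\lambda)=\ln\mathbb E[e^{\lambda R}]$ satisfies, for every real $\lambda$,*
$$\lambda\psi'(\lambda)-\psi(\lambda)\le\frac\gamma2\,\big(e^{|\lambda|}-1\big)^2\,\psi'(\lambda). \tag{8}$$

*Proof:* Let $Q$ have density $e^{\lambda R-\psi(\lambda)}$ with respect to the true distribution of $Z$, so that $\mathbb E_Q[R]=\psi'(\lambda)$. Let $M_i=\mathbb E[e^{\lambda R}\mid Z_{\le i}]$. Since $M_n=e^{\lambda R}$ and $M_0=e^{\psi(\lambda)}$,
$$\lambda\psi'(\lambda)-\psi(\lambda)=\sum_{i=1}^n\mathbb E_Q\Big[\ln\frac{M_i}{M_{i-1}}\Big]. \tag{9}$$

Put $\beta=e^{-\lambda}-1$, so that $e^{-\lambda J_i}=1+\beta J_i$. With $y_i^\pm$ defined from $Q$ as in Lemma 3.2, Bayes' rule gives
$$1+\beta y_i^+=\frac{\mathbb E[e^{\lambda(R-J_i)}\mid Z_{\le i}]}{M_i},\qquad 1+\beta y_i^-=\frac{\mathbb E[e^{\lambda(R-J_i)}\mid Z_{<i}]}{M_{i-1}}.$$
The two numerators are equal, by Lemma 3.1 and the independence of $Z_1,\dots,Z_n$. Hence
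$$\ln\frac{M_i}{M_{i-1}}=f(y_i^+)-f(y_i^-),\qquad f(y)=-\ln(1+\beta y).$$

On $[0,1]$ we have
$$f''(y)=\frac{\beta^2}{(1+\beta y)^2}\le\frac{\beta^2}{\min(1,1+\beta)^2}=\big(e^{|\lambda|}-1\big)^2.$$
Expand $f$ around $y_i^-$. The linear term has zero mean under $Q$, because $\mathbb E_Q[y_i^+\mid Z_{<i}]=y_i^-$. The $i$-th term of (9) is thus at most
$$\tfrac12\big(e^{|\lambda|}-1\big)^2\,\mathbb E_Q\big[(y_i^+-y_i^-)^2\big].$$
Summing over $i$ and applying (6) gives (8). ∎

We can now establish the threshold.

**Theorem 3.1.** *For every network of Section II and every $q$,*
$$\operatorname{Var}[R]\le\gamma\mu. \tag{10}$$
*Moreover,*
$$1-P_K\le\exp\Big(-\frac{(\mu-K)^2}{5\gamma\mu}\Big)\quad\text{if }K\le\mu, \tag{11}$$
$$P_K\le\exp\Big(-\frac{(K-\mu)^2}{5\gamma K}\Big)\quad\text{if }K\ge\mu. \tag{12}$$

*Proof:* Dividing (8) by $\lambda^2/2$ and letting $\lambda\to0$ gives (10).

Let $\kappa=\gamma/(2\ln^22)$. Note that $4\kappa\le5\gamma$, and that $1/(2\kappa)\le\ln2$ because $\gamma\ge\ln2$. For $0<|\lambda|\le\ln2$, convexity gives $e^{|\lambda|}-1\le|\lambda|/\ln2$. In this range, (8) implies
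$$\big(\psi(\lambda)/\lambda\big)'\le\kappa\,\psi'(\lambda).$$
We integrate between $0$ and $\lambda$, using $\psi(0)=0$ and $\psi'(0)=\mu$. For either sign of $\lambda$, the result is
$$(1-\kappa\lambda)\,\psi(\lambda)\le\mu\lambda,\qquad|\lambda|\le\ln2. \tag{13}$$

Suppose that $K\le\mu$, and let $\theta=(\mu-K)/(2\kappa\mu)$. Since $0\le\theta\le\ln2\le\ln q$, we have $\min(1,q^{K-R})\le e^{\theta(K-R)}$. By (13), $\psi(-\theta)\le-\mu\theta+\kappa\mu\theta^2$. Therefore
$$\mathbb E\big[\min(1,q^{K-R})\big]\le e^{\theta K+\psi(-\theta)}\le\exp\Big(-\frac{(\mu-K)^2}{4\kappa\mu}\Big). \tag{14}$$

Suppose that $K\ge\mu$, and let $\lambda=(K-\mu)/(2\kappa K)\le1/(2\kappa)$. By (13),
$$\psi(\lambda)-\lambda\mu\le\frac{\kappa\mu\lambda^2}{1-\kappa\lambda}=\lambda(K-\mu)\frac{\mu}{K+\mu}\le\frac{\lambda(K-\mu)}2.$$
Therefore
$$\Pr[R\ge K]\le e^{\psi(\lambda)-\lambda K}\le\exp\Big(-\frac{(K-\mu)^2}{4\kappa K}\Big). \tag{15}$$
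Substituting (14) and (15) into (2) proves (11) and (12). ∎

Thus a failure probability of at most $\delta$ is guaranteed whenever
$$K\le\mu-\sqrt{5\gamma\mu\ln(1/\delta)},$$
however many relays and hops the network has. By (10), a single simulated run estimates $\mu$ with a relative root-mean-square error of at most $\sqrt{\gamma/\mu}$.

We next locate the threshold in terms of the flooding process.

**Theorem 3.2.** *Consider a network of Section II with uniform recoding, and let $u$ be the probability that the flooding process misses $\mathrm D$. Then*
$$\log_q(1/u)\le\mu\le(1.45+1.05\gamma)\ln(1/u). \tag{16}$$
*For $q=2$,*
$$\log_2(1/u)\le\mu\le1.7\log_2(1/u). \tag{17}$$

*Proof:* If $\mu=0$, then $u=1$ and there is nothing to prove. Let $\mu>0$. The lower bounds follow from $u=\mathbb E[q^{-R}]\ge q^{-\mu}$.

Since $\psi$ is increasing, (13) gives
$$\ln u=\psi(-\ln q)\le\psi(-\ln2)\le-\frac{\mu}{1/\ln2+\kappa}.$$
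As $1/\ln2+\kappa\le1.45+1.05\gamma$, this proves (16).

For $q=2$, we integrate (8) more carefully. For $0<\theta\le\ln2$, let
$$\Lambda(\theta)=-\psi(-\theta)>0,\qquad\phi(\theta)=(e^\theta-1)^2\ln2.$$
Inequality (8) at $\lambda=-\theta$ reads $\Lambda\le(\theta+\phi)\Lambda'$. Hence
$$\Big(\ln\frac{\Lambda(\theta)}\theta\Big)'\ge\frac1{\theta+\phi}-\frac1\theta=-\frac1{\theta+\theta^2/\phi}.$$
The elementary inequality $\theta/(e^\theta-1)\ge1-\theta/2$ and the inequality of arithmetic and geometric means give
$$\theta+\frac{\theta^2}{\phi}\ge\theta+\frac{(1-\theta/2)^2}{\ln2}\ge\theta+2(1-\theta/2)-\ln2=2-\ln2.$$
Since $\Lambda(\theta)/\theta\to\mu$ as $\theta\to0$, integration yields
$$\log_2(1/u)=\frac{\Lambda(\ln2)}{\ln2}\ge\mu\exp\Big(-\frac{\ln2}{2-\ln2}\Big).$$
Finally, $\ln2/(2-\ln2)<0.5305<\ln1.7$. ∎

Uniform recoding was used only to identify $u$ with the flooding probability. With $u$ defined as $1-P_1$, bounds (16) and (17) hold for all networks of Section II.

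For $q=2$, put $k=\log_2(1/u)$. Combining (3), (12) and (17) gives
$$1-P_K\le2^{K-k},\qquad P_K\le\exp\Big(-\frac{(K-1.7k)^2}{7K}\Big)\quad\text{if }K\ge1.7k. \tag{18}$$
The first inequality, valid for all $K$, is the bound of [7]. The second is its converse.

These bounds can also be read in terms of delay, by applying them to initial segments of a long schedule. The message is decoded with probability at least $1-\delta$ once the flooding failure probability has fallen to $\delta2^{-K}$. As long as that failure probability is at least $2^{-K/2}$, the message is decoded with probability at most $e^{-K/312}$.

We now turn to two particular settings.

### A. Two-hop Network with $L$ Relays

In the network of [3], the source broadcasts $N$ packets, after which each of $L$ relays sends $N_{\mathrm R}$ uniformly recoded packets to $\mathrm D$. Erasures are independent, with probabilities $\epsilon_{\mathrm{SD}}$, $\epsilon_{\mathrm{SR}_j}$ and $\epsilon_{\mathrm R_j\mathrm D}$ on the respective links.

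Given the number $m$ of effective source packets, the relays behave independently in the flooding process. Relay $j$ fails to inform $\mathrm D$ if it misses all $m$ packets, or if each of its own packets is erased or ineffective. Hence
$$u=\sum_{m=0}^{N}\binom Nm\frac{(q-1)^m}{q^N}\,\epsilon_{\mathrm{SD}}^m\prod_{j=1}^L\left[\epsilon_{\mathrm{SR}_j}^m+\big(1-\epsilon_{\mathrm{SR}_j}^m\big)\Big(\epsilon_{\mathrm R_j\mathrm D}+\frac{1-\epsilon_{\mathrm R_j\mathrm D}}q\Big)^{N_{\mathrm R}}\right]. \tag{19}$$

This expression has $O(LN)$ factors and accounts exactly for the packets shared between relays. Through Theorem 3.2, it bounds the threshold from both sides for all $L$ and all erasure probabilities.

### B. Multiple Sources

Suppose now that several sources encode their own nonempty messages uniformly and independently, and that $\mathrm D$ must recover all of them. The relays operate according to (1).

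For a nonempty set $A$ of sources, let $K_A$ be the total size of their messages. Let $R_A$ be the delivered rank when the packets of all other sources are replaced by zero, and let $\mu_A=\mathbb E[R_A]$.

**Proposition 3.1.** *If $K_A\le\mu_A$ for every nonempty $A$, decoding fails with probability at most*
$$\sum_{A\ne\emptyset}\exp\Big(-\frac{(\mu_A-K_A)^2}{5\gamma\mu_A}\Big).$$
*If $K_A\ge\mu_A$ for some nonempty $A$, it succeeds with probability at most $\exp\big(-(K_A-\mu_A)^2/(5\gamma K_A)\big)$.*

*Proof:* Merge the sources in $A$ and regard the others as relays that receive nothing. This is a network of Section II with delivered rank $R_A$, so (14) and (15) apply to $R_A$. Decoding requires $R_A\ge K_A$, which gives the second claim.

Decoding fails only if some nonzero vector of message symbols is mapped to zero at $\mathrm D$. Consider a vector whose nonzero parts belong exactly to the sources in $A$. Its encoding is uniform on the transmissions of $A$ and zero on those of the other sources. Given $Z$, it is therefore mapped to zero with probability $q^{-R_A}$.

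There are at most $q^{K_A}$ such vectors. One of them is thus mapped to zero with probability at most $\mathbb E[\min(1,q^{K_A-R_A})]$. Applying (14) and summing over $A$ proves the first claim. ∎

## IV. Numerical Results

In this section, we examine how far the bounds could be improved. All values are obtained from closed-form expressions, and recoding is uniform.

Consider first a single link with $N$ transmissions and erasure probability $\epsilon<1$. The rank is binomial, and
$$\mu=N(1-\epsilon),\qquad\operatorname{Var}[R]=\epsilon\mu,\qquad u=\Big(\epsilon+\frac{1-\epsilon}q\Big)^N.$$
The constant in (10) therefore cannot be smaller than $1$, and the order $\sqrt\mu$ of the threshold width cannot be reduced.

For this link, the ratio $\mu/\log_q(1/u)$ equals $1$ at $\epsilon=0$ and tends to $q\ln q/(q-1)$ as $\epsilon\to1$. So the lower bounds in Theorem 3.2 are attained, and the upper bound in (16) is optimal up to an absolute constant. The constant in (17) cannot be smaller than $2\ln2$. Table II lists the values for common field sizes.

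**Table II. Constants for common field sizes (rounded).**

| $q$ | $\gamma$ | Proved upper bound on $\mu/\log_q(1/u)$ | Value approached by a single link |
|---|---|---|---|
| $2$ | $1.39$ | $1.70$ | $1.39$ |
| $2^2$ | $1.23$ | $3.81$ | $1.85$ |
| $2^4$ | $1.58$ | $8.62$ | $2.96$ |
| $2^8$ | $2.79$ | $24.4$ | $5.57$ |

**Example 4.1.** The min-cut cannot take the place of $\log_2(1/u)$ in (17). Let $q=2$ and $1\le k\le m$, and consider a line of $2^{m-k}$ lossless hops with $m$ packets sent on each. Then
$$u=1-(1-2^{-m})^{2^{m-k}}$$
lies between $2^{-k-1}$ and $2^{-k}$. Thus $k\le\mu\le1.7(k+1)$, whereas the min-cut $m$ can be arbitrarily large.

### A. Throughput Analysis

We call $\mathcal N^+$ an *enhancement* of a network $\mathcal N$ if it has the same schedule and the reception sets can be coupled so that $\Gamma_i\subseteq\Gamma_i^+$ for all $i$. Reducing erasure probabilities is an enhancement. So is letting several relays share their received packets, as in [3].

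It is natural to expect that an enhancement cannot reduce the throughput $\mu$. This turns out to be true only approximately.

**Proposition 4.1.** *Let recoding be uniform.*

*(a) For $q=2$, every enhancement satisfies $\mu^+\ge\mu/1.7$.*

*(b) For every $q$ and every $\delta>0$, there are a network, an enhancement of it and a message size $K$ such that $P_K\ge1-\delta$ and $P_K^+\le\delta$.*

*Proof:* (a) An enhancement can only increase the set of informed nodes in the flooding process, so $u^+\le u$. By (17),
$$\mu^+\ge\log_2(1/u^+)\ge\log_2(1/u)\ge\mu/1.7.$$

(b) Let $\mathrm S$ send packets 1 and 2, and let relays $\mathrm R_1,\dots,\mathrm R_4$ send packets $3,\dots,6$, respectively. In $\mathcal N$, the receptions are deterministic:

- $\mathrm R_1$ receives packets 1 and 2.
- $\mathrm R_2$ receives packet 1.
- $\mathrm R_3$ receives packets 3 and 4.
- $\mathrm R_4$ receives packets 2 and 4.
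- $\mathrm D$ receives packets 5 and 6.

In $\mathcal N^+$, relay $\mathrm R_2$ also receives packet 3. Write
$$g_3=\alpha_1g_1+\alpha_2g_2,\quad g_4=\beta g_1+cg_3,\quad g_5=a_1g_4+b_1g_3,\quad g_6=a_2g_4+b_2g_2.$$
All coefficients are independent and uniform, except that $c=0$ in $\mathcal N$. We have
$$\det(g_5,g_6)=c\,a_1b_2\alpha_1+\beta(a_1b_2-a_2b_1\alpha_2)+b_1b_2\alpha_1.$$

Let $t=1/q$. The determinant depends on $c$ only if $a_1b_2\alpha_1\ne0$, which has probability $(1-t)^3$. Condition on this event. In $\mathcal N^+$, the determinant is uniform. In $\mathcal N$, it is uniform unless $a_2b_1\alpha_2=a_1b_2$. That equality has conditional probability $t(1-t)^2$. It forces $b_1\ne0$, and hence a nonzero determinant.

Let $\Delta_r$ be the change in $\Pr[R=r]$ from $\mathcal N$ to $\mathcal N^+$. We have shown that
$$\Delta_2=-t^2(1-t)^5.$$

On the other hand, $u^+=u$. In the flooding process, the new reception changes the state of $\mathrm R_2$ only if packet 3 is effective and packet 1 is not. Packet 2 must then be effective, so $\mathrm R_3$ and $\mathrm R_4$ are both informed already.

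By (3), it follows that $\Delta_0+t\Delta_1+t^2\Delta_2=0$. Since also $\Delta_0+\Delta_1+\Delta_2=0$, we obtain $\Delta_1=-(1+t)\Delta_2$, and
$$\mu^+-\mu=\Delta_1+2\Delta_2=-t^2(1-t)^6<0.$$

Now take $m$ parallel copies of each network, sharing only $\mathrm S$ and $\mathrm D$. The mean ranks are $m\mu$ and $m\mu^+$. For $K=\lfloor m(\mu+\mu^+)/2\rfloor$, Theorem 3.1 gives $P_K\to1$ and $P_K^+\to0$ as $m\to\infty$. ∎

The enhanced network in part (b) contains a four-hop path, so it does not contradict the two-hop bound of [3]. It shows that the same argument cannot be applied to networks of arbitrary depth.

## V. Conclusions and Future Work

We have analysed RLNC in arbitrary relay networks with a fixed schedule and losses that are independent between packets. The delivered rank fluctuates by no more, in order of magnitude, than a Poisson variable with the same mean. As a result, the decoding probability has a threshold whose width is bounded in terms of the mean rank alone. For uniform binary recoding, the reliability of flooding one packet locates this threshold within a factor of $1.7$. The same factor limits the loss of throughput that additional receptions can cause.

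The best constant in (17) lies between $2\ln2$ and $1.7$, and we do not know whether a single lossy link is the extreme case. It also remains to treat burst losses and schedules driven by feedback, for which the independence used in Lemma 3.3 fails.

## Appendix A: Proof of Lemma 3.2 with an Absolute Constant

Alon *et al.* [11] bounded sequential Rademacher averages by chaining over learners that are updated only at random times. We give a weighted version of that argument for subspaces, in terms of relative entropy.

Expectations refer to $Q$, extended by the auxiliary variables below. Let $V$ denote the left-hand side of (6), and let $d=\mathbb E[R]$. If $d=0$, then $J_i$ is almost surely the indicator of $g_i=0$, and $V=0$. We may thus assume $d>0$.

*Step 1: Reduction to fair signs.* Fix an integer $m\ge1$. We generate signs $\sigma_1,\dots,\sigma_{nm}\in\{-1,1\}$ in $n$ rounds of $m$ steps. For a step $t$ in round $i$, let
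$$\mathcal H_t=(Z_{<i},\sigma_1,\dots,\sigma_{t-1}),\qquad h_t=g_i,\qquad I_t=J_i,\qquad v_t=\operatorname{Var}[y_i^+\mid\mathcal H_t].$$
Both $h_t$ and $v_t$ are functions of $\mathcal H_t$, and $\mathcal H_{t+1}$ determines $\mathcal H_t$ and $\sigma_t$.

Given $Z$ and the earlier signs, draw $\sigma_t$ with mean $y_i^+-\mathbb E[y_i^+\mid\mathcal H_t]$, which lies in $[-1,1]$. The signs of the first $i$ rounds depend on $Z$ only through $Z_{\le i}$. Consequently,
$$\mathbb E[\sigma_t\mid\mathcal H_t]=0,\qquad\mathbb E[\sigma_tI_t\mid\mathcal H_t]=\mathbb E[\sigma_ty_i^+\mid\mathcal H_t]=v_t. \tag{20}$$

By (20), observing $\sigma_t$ moves the conditional mean of $y_i^+$ by $\sigma_tv_t$. It therefore lowers the expected conditional variance of $y_i^+$ from $\mathbb E[v_t]$ to $\mathbb E[v_t]-\mathbb E[v_t^2]$. At the first step of round $i$, we have $\mathbb E[v_t]=\mathbb E[(y_i^+-y_i^-)^2]$.

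Within the round, $\mathbb E[v_t]$ is non-increasing, and $\sum_t\mathbb E[v_t]^2\le\sum_t\mathbb E[v_t^2]\le1$. The expected variance left at the end of the round is thus at most $m^{-1/2}$. Summing over the rounds gives
$$V\le A+\frac n{\sqrt m},\qquad\text{where}\quad A=\sum_t\mathbb E[v_t^2]=\sum_t\mathbb E[\sigma_tv_tI_t]. \tag{21}$$
The last equality follows from (20). As $m$ is arbitrary, it suffices to show that $A\le62d$. We may assume $A>0$.

*Step 2: Approximations of $I_t$.* For $k\ge0$, let
$$\rho_k=\frac{4^kd}A,\qquad p_t^{(k)}=\frac{\rho_kv_t^2}{1+\rho_kv_t^2}.$$
For each level $k\ge1$, independently given $Z$ and the signs, we go through the steps in order and mark some of them. Step $t$ is *eligible* if $h_t$ lies in $W$ but not in the span of the vectors marked earlier at this level. An eligible step is marked with probability $p_t^{(k)}$, and other steps are not marked. The marked vectors are linearly independent and lie in $W$, so each level has at most $R$ marks.

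Let $X_t^{(k)}$ indicate that $h_t$ lies in the span of the vectors marked at level $k$ up to and including step $t$. Set $X_t^{(0)}=0$. For $k\ge1$, the difference $I_t-X_t^{(k)}$ indicates that step $t$ is eligible but unmarked. Since $v_t^2(1-p_t^{(k)})=p_t^{(k)}/\rho_k$, and the expected number of marks is at most $d$,
$$\sum_t\mathbb E\big[v_t^2(I_t-X_t^{(k)})\big]\le\frac d{\rho_k}=4^{-k}A. \tag{22}$$
This also holds for $k=0$.

*Step 3: Comparison of consecutive levels.* Fix $k\ge1$ and let $Y_t=X_t^{(k)}-X_t^{(k-1)}$. We have $Y_t^2\le(I_t-X_t^{(k)})+(I_t-X_t^{(k-1)})$, so (22) gives
$$\sum_t\mathbb E[v_t^2Y_t^2]\le5\cdot4^{-k}A. \tag{23}$$

Let $Q_k$ be the joint distribution of $Z$, the signs, and the marks of levels $k$ and $k-1$, where level $0$ has no marks. Define $Q_k'$ by keeping the distribution of $Z$ and the signs, but placing each of these marks independently with probability $p_t^{(0)}$, regardless of eligibility.

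Consider the log-likelihood ratio of $Q_k$ to $Q_k'$. At a level $l\ge1$, a marked step contributes $\ln(p_t^{(l)}/p_t^{(0)})\le l\ln4$. An unmarked step contributes at most $-\ln(1-p_t^{(0)})\le\rho_0v_t^2$. The expected contribution of level $l$ is thus at most $dl\ln4+\rho_0A=d(1+l\ln4)$. Hence
$$D(Q_k\|Q_k')\le d\,\eta_k,\qquad\eta_k=2+(2k-1)\ln4. \tag{24}$$

Under $Q_k'$, the marks can be generated by comparing $p_t^{(0)}$ with uniform variables that are independent of $Z$ and the signs. Given these variables, $Y_t$ is a function of $\mathcal H_t$, and $\sigma_t$ is a fair sign given $\mathcal H_t$. Applying $\cosh z\le e^{z^2/2}$ at each step, we obtain for every $\lambda>0$
$$\mathbb E_{Q_k'}\Big[\exp\sum_t\big(\lambda\sigma_tv_tY_t-\tfrac12\lambda^2v_t^2Y_t^2\big)\Big]\le1.$$
By (4), (23) and (24),
$$\sum_t\mathbb E[\sigma_tv_tY_t]\le\inf_{\lambda>0}\Big(\frac{d\eta_k}\lambda+\frac{5\lambda}2\,4^{-k}A\Big)=2^{-k}\sqrt{10\,\eta_k\,dA}. \tag{25}$$

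*Step 4: Summation over the levels.* By (22) and the Cauchy–Schwarz inequality,
$$\Big|\sum_t\mathbb E\big[\sigma_tv_t(I_t-X_t^{(k)})\big]\Big|\le2^{-k}\sqrt{nmA},$$
which tends to zero as $k\to\infty$. In view of (21), the left-hand sides of (25) therefore sum over $k\ge1$ to $A$. Jensen's inequality with the weights $2^{-k}$ gives
$$A\le\sum_{k\ge1}2^{-k}\sqrt{10\,\eta_k\,dA}\le\sqrt{10\,(2+3\ln4)\,dA}\le\sqrt{62\,dA}.$$
Hence $A\le62d$. ∎
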